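# Default Priorities Can Be Computed With $n\log_2 n+O(n)$ Satisfiability Tests, and in Quadratic Time for Horn Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

System-$Z^+$ answers queries about if-then rules of varying strength by first assigning each rule a priority. Goldszmidt and Pearl computed the priorities of a consistent set of $n$ rules with $O(n^2\log n)$ satisfiability tests. We show that $\lceil (n-1)\log_2(n+1)\rceil$ yes/no tests suffice, whatever the strengths. This number is exact: unless P = NP, there is no $n$ for which a deterministic polynomial-time algorithm can always save one test. If the tests must have linear length and use only the original atoms, $n\lceil\log_2 n\rceil+2n$ suffice. For Horn rules of total length $L$, we decide consistency and compute all priorities in $O(nL)$ time, with arithmetic on strengths at unit cost. The earlier procedure takes $O(n^2L\log n)$. A Horn algorithm running in time $O(L^{2-\epsilon})$ would decide satisfiability of unrestricted Boolean circuits exponentially faster than exhaustive search.

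## 1 Introduction: Priorities, Satisfiability Tests and the Cost of Compiling Rules

Everyday knowledge consists largely of rules with exceptions. A first-class parcel normally arrives overnight, one addressed to an island normally does not, and some such expectations are held more firmly than others. System-$Z^+$ [11, 12] reads these rules as statements about orders of magnitude of probability. It resolves their conflicts through a priority function $Z^+$, which is derived from the rules themselves.

Once the priorities of $n$ rules are available, a query costs only $O(\log n)$ satisfiability tests. The main expense is therefore the computation of $Z^+$, which may have to be repeated whenever the rules change. The main theorem of Goldszmidt and Pearl [12, Theorem 3.4] bounds this expense by $O(n^2\log n)$ tests (see also [13]). When all strengths are equal, one obtains the ranking of System Z [18] and of rational closure [16], whose standard computation takes $O(n^2)$ tests. For Horn rules of total length $L$, linear-time tests [8] turn these bounds into running times of $O(n^2L\log n)$ and $O(n^2L)$. Later work has classified the problem and enlarged its tractable fragments [9]. We know of no work that determines the number of tests or improves these Horn running times.

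Our improvements rest on three observations:

1. The computation of $Z^+$ can take only $(n+1)^{n-1}$ essentially different courses. They can be ordered so that one test tells on which side of a given course the true one lies.
2. For suitable strengths, there are equally many possible outputs.
3. When Horn rules wait for one another's priorities in a cycle, we can identify one of them that may safely proceed without knowing the others' priorities.

The first two observations settle the number of tests (Section 3). For consistent sets of arbitrary propositional rules, $\lceil (n-1)\log_2(n+1)\rceil$ tests suffice. Unless P = NP, no deterministic polynomial-time algorithm always does with fewer. For equal strengths the corresponding number is $\lceil\log_2F_n\rceil$, where $F_n$ counts the ordered partitions of an $n$-element set. The optimal procedure builds large formulas with auxiliary atoms, so we also give a procedure with short tests that is optimal up to a factor $1+o(1)$. For 100 rules, the two procedures need at most 660 and 900 tests.

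These tests need not be Horn even when the rules are. The third observation yields a separate procedure for Horn rules (Section 4). It takes $O(nL)$ time on a random access machine with unit-cost arithmetic on strengths, which is the cost of one linear-time satisfiability test per rule. It also decides consistency. Sections 3.4 and 4.4 discuss the earlier ideas on which the proofs draw.

## 2 Preliminary Definitions: Priorities and Optimal Worlds

Let $\Delta=\{r_1,\dots,r_n\}$, where $r_i=\varphi_i\xrightarrow{\delta_i}\psi_i$. Here $\varphi_i$ and $\psi_i$ are propositional formulas, and the *strength* $\delta_i$ is a non-negative integer written in binary. We write $[n]=\{1,\dots,n\}$, and $L\ge n$ for the total number of symbols in the formulas. A *test* is a yes/no question about the satisfiability of a formula.

A *world* is a truth assignment. It *verifies* $r_i$ if it satisfies $\varphi_i\wedge\psi_i$, and *falsifies* $r_i$ if it satisfies $\varphi_i\wedge\neg\psi_i$.

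**Definition 2.1 (Toleration and consistency)** An index $i$ is *tolerated* by $U\subseteq[n]$ if some world verifies $r_i$ and falsifies no $r_j$ with $j\in U$. The set $\Delta$ is *consistent* if every nonempty $U\subseteq[n]$ has a member tolerated by $U$.

By [11, Theorem 1], this is equivalent to the existence of a ranking of worlds that is admissible for $\Delta$, which is the definition used in [12].

**Definition 2.2 (The priorities $Z^+$)** Let $\Delta$ be consistent, and put $w_i=\delta_i+1$. The ranking $\kappa^+$ and the numbers $s_i,t_i$ are given by

$$\kappa^+(\omega)=\max\{t_j:\omega\text{ falsifies }r_j\},\qquad \max\emptyset=0, \tag{1}$$

$$s_i=\min\{\kappa^+(\omega):\omega\text{ verifies }r_i\},\qquad t_i=s_i+w_i. \tag{2}$$

The priority of $r_i$ is $Z^+(r_i)=t_i-1$. A world is *optimal for $i$* if it verifies $r_i$ and has rank $s_i$.

These are Eqs. 6 and 7 of [12] in different notation. For consistent $\Delta$ they have a unique solution in non-negative integers [11]. Note that $t_i>s_i$.

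**Lemma 2.3** *Let $\Delta$ be consistent and $\omega\models\varphi_j$. Then $\kappa^+(\omega)\ge s_j$. If moreover $\kappa^+(\omega)<t_j$, then $\omega\models\psi_j$.*

*Proof.* Either $\omega$ verifies $r_j$ and has rank at least $s_j$, or it falsifies $r_j$ and has rank at least $t_j>s_j$. ∎

## 3 Arbitrary Rules: Counting the Tests

### 3.1 Schedules

We first separate the arithmetic in the computation of $Z^+$ from the logic.

**Definition 3.1 (Schedules)** A *schedule* is a sequence $B=(B_0,\dots,B_{n-1})$ of pairwise disjoint, possibly empty subsets of $[n]$ such that

$$|B_0\cup\dots\cup B_k|\ge k+1\qquad(0\le k<n). \tag{3}$$

To *execute* it, start with $U_0=[n]$ and $\tau_0=0$. In round $k=0,\dots,n-1$:

1. Give each $i\in B_k$ the label $u_i=\tau_k+w_i$.
2. Choose the labelled $j\in U_k$ with least label, breaking ties by index. Put $\tau_{k+1}=u_j$ and $U_{k+1}=U_k\setminus\{j\}$.

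The schedule is *feasible* if, for every $k$, each member of $B_k$ is tolerated by $U_k$. It is *greedy* if each $B_k$ consists of all indices outside $B_0\cup\dots\cup B_{k-1}$ that are tolerated by $U_k$.

Eq. 3 guarantees that $j$ exists. Executing a schedule requires no tests, and $U_k$ depends only on the strengths and on $B_0,\dots,B_{k-1}$.

**Lemma 3.2** *A consistent $\Delta$ has exactly one greedy schedule, and its labels are $u_i=t_i$.*

*Proof.* The greedy condition determines the sets round by round. In round $k$, consistency supplies a member of $U_k$ tolerated by $U_k$. That member was labelled earlier or belongs to $B_k$. The $k$ indices outside $U_k$ are labelled as well, so Eq. 3 holds and the execution continues.

We show by induction that after $k$ rounds:

- (i) every assigned label satisfies $u_i=t_i$;
- (ii) $t_j\le\tau_k$ for all $j\notin U_k$;
- (iii) $s_i\ge\tau_k$ for all unlabelled $i$.

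This is clear for $k=0$. Assume it for $k$, and let $i\in B_k$. Some world verifies $r_i$ and falsifies only rules outside $U_k$, so $s_i\le\tau_k$ by (ii). By (iii), $s_i=\tau_k$. This preserves (i).

Every label in $U_k$ is at least $\tau_k$. For new labels this is immediate, and for old ones it holds because $\tau_k$ was the minimum in the preceding round. Hence $\tau_{k+1}\ge\tau_k$, which preserves (ii).

For (iii), suppose some index remains unlabelled after round $k$. Choose such an $i$ with least $s_i$, and a world optimal for $i$. Since $U_k$ does not tolerate $i$, this world falsifies some $r_j$ with $j\in U_k$. Thus $s_i\ge t_j>s_j$. By the choice of $i$, the index $j$ is labelled, and so $s_i\ge t_j=u_j\ge\tau_{k+1}$. ∎

At most $n-k$ indices are unlabelled at the start of round $k$. Testing them one at a time therefore computes $Z^+$ with $n(n+1)/2$ toleration tests. To do better we test many rules at once. The formula

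$$\theta(Y,U)=\bigvee_{i\in Y}(\varphi_i\wedge\psi_i)\ \wedge\ \bigwedge_{j\in U}(\varphi_j\supset\psi_j) \tag{4}$$

is satisfiable iff some member of $Y$ is tolerated by $U$.

**Procedure Z_group**

**Input:** A consistent $\Delta$. **Output:** $Z^+$.

1. Set $X=U=[n]$ and $\tau=0$.
2. Repeat $n$ times:
   - (a) While $X\ne\emptyset$ and $\theta(X,U)$ is satisfiable, do the following. Set $Y=X$. As long as $|Y|>1$, take $Y'\subset Y$ of size $\lceil|Y|/2\rceil$, and replace $Y$ by $Y'$ if $\theta(Y',U)$ is satisfiable and by $Y\setminus Y'$ otherwise. When $Y=\{i\}$, set $u_i=\tau+w_i$ and delete $i$ from $X$.
   - (b) Choose $j\in U\setminus X$ with least $u_j$, breaking ties by index. Set $\tau=u_j$ and delete $j$ from $U$.
3. Return $Z^+(r_i)=u_i-1$ for all $i$.

**End Procedure**

**Theorem 3.3** *For consistent $\Delta$, Z_group computes $Z^+$ with at most $n\lceil\log_2n\rceil+2n$ tests. Each tested formula has length $O(L)$ and uses only atoms of $\Delta$.*

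*Proof.* Throughout the halving, $Y$ contains an index tolerated by $U$. Step 2(a) ends when $X$ contains none. The procedure thus executes the greedy schedule, and Lemma 3.2 applies. The test of $\theta(X,U)$ succeeds $n$ times in total and fails at most once per round. Each success is followed by at most $\lceil\log_2n\rceil$ halving tests. ∎

If the solver also returns a model, that model verifies a tolerated rule of $X$. Halving is then unnecessary, and $2n$ calls suffice.

### 3.2 Searching Over Schedules

The *code* of a schedule is the $n\times n$ binary matrix whose row $k$ is the characteristic vector of $B_k$, read row by row as a string. We order schedules lexicographically by their codes, with $0<1$.

Send each $i\in B_k$ to $k+1$. By Eq. 3, this identifies schedules with *parking functions*: maps $f:[n]\to[n]$ with $|f^{-1}(\{1,\dots,k\})|\ge k$ for all $k\in[n]$. There are exactly $(n+1)^{n-1}$ of these [14].

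**Procedure Z_search**

**Input:** A consistent $\Delta$. **Output:** $Z^+$.

1. By binary search over $1\le h\le(n+1)^{n-1}$, find the largest $h$ for which the following question has answer yes: *is there a feasible schedule greater than or equal to the $h$-th schedule?*
2. Execute the $h$-th schedule and return $Z^+(r_i)=u_i-1$ for all $i$.

**End Procedure**

Lemma 3.4 shows that the search finds the right schedule, and Lemma 3.5 that its questions can be prepared efficiently. Theorem 3.6 gives the resulting count.

**Lemma 3.4** *For consistent $\Delta$, the greedy schedule is the greatest feasible schedule.*

*Proof.* The greedy schedule $B^*$ is feasible. Let $B\neq B^*$ be feasible, and let $k$ be the first round in which they differ. They have the same set $U_k$ and the same previously used indices. Feasibility then gives $B_k\subsetneq B^*_k$. So at the first position where the codes differ, $B^*$ has a 1. ∎

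**Lemma 3.5** *Given $n$ and $h$, the $h$-th schedule can be computed in time polynomial in $n$.*

*Proof.* For $0\le k,m\le n$, define $c(k,m)=0$ if $m<k$, $c(n,n)=1$, and otherwise

$$c(k,m)=\sum_{b=0}^{n-m}\binom{n-m}{b}\,c(k+1,m+b). \tag{5}$$

If rows $0,\dots,k-1$ have been chosen legally and use $m$ indices, then $c(k,m)$ counts their completions to a schedule. The table has $O(n^2)$ entries of $O(n\log n)$ bits.

Consider a prefix consisting of rows $0,\dots,k-1$ and an initial part of row $k$. If it has two 1s in a column, or if rows $0,\dots,k-1$ violate Eq. 3, no code extends it. Otherwise, let $m$ be its number of 1s. Let $f$ be the number of unspecified positions of row $k$ whose columns contain no 1. The number of codes extending the prefix is

$$\sum_{b=0}^{f}\binom fb\,c(k+1,m+b). \tag{6}$$

Now build the $h$-th code from left to right. If at least $h$ codes extend the current prefix followed by 0, append 0. Otherwise subtract their number from $h$ and append 1. ∎

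Let $F_m$ be the number of ordered partitions of $[m]$ into nonempty blocks. Thus $F_0=1$ and $F_m=\sum_{b=1}^m\binom mbF_{m-b}$.

**Theorem 3.6** *For consistent $\Delta$, the priorities $Z^+$ can be computed in deterministic polynomial time with at most*

$$\lceil(n-1)\log_2(n+1)\rceil$$

*tests. If all strengths are equal, $\lceil\log_2F_n\rceil$ tests suffice.*

*Proof.* Given $\Delta$ and the $h$-th code, the question in Step 1 is in NP. A certificate consists of a schedule and, for each rule, a world witnessing the required toleration. By the Cook–Levin theorem and Lemma 3.5, the question can be turned into one test in polynomial time.

By Lemma 3.4, the answer is yes exactly when $h$ is at most the position of the greedy schedule. Binary search finds this position with $\lceil\log_2(n+1)^{n-1}\rceil$ questions. Lemma 3.2 shows that the output is correct.

Suppose now that all $w_i$ equal $w$. By Eqs. 1 and 2, each $s_i$ is either $0$ or $s_j+w$ for some $j$. The values taken by the $s_i$ therefore form an initial segment of $0,w,2w,\dots$. The nonempty sets $D_k=\{i:s_i=kw\}$ form an ordered partition of $[n]$, which determines $Z^+$.

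Put $U=D_k\cup D_{k+1}\cup\cdots$. A world falsifies no rule indexed by $U$ iff its rank is at most $kw$. Hence $D_k$ consists of exactly those members of $U$ that $U$ tolerates.

Call an ordered partition feasible if each member of each block is tolerated by the union of that block and the later ones. Code partitions as before, padding with zero rows. The argument of Lemma 3.4 shows that $(D_0,D_1,\dots)$ is the greatest feasible partition. Feasibility again has polynomial-size certificates.

It remains to count the codes extending a prefix. There are none if a column has two 1s, or if one of rows $0,\dots,k-1$ is zero before all indices have been used. Otherwise the count is $\sum_{b=0}^f\binom fbF_{n-m-b}$, where the term $b=0$ is omitted if $m<n$ and row $k$ has no 1 so far. Binary search over the $F_n$ partitions finishes the proof. ∎

### 3.3 No Test Can Be Saved

Fix $n$ and the strengths. Consider a tree on $\{0,1,\dots,n\}$ rooted at $0$, with parent function $p$. Its *depth vector* $(d_1,\dots,d_n)$ is defined by $d_0=0$ and $d_i=d_{p(i)}+w_i$.

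**Lemma 3.7** *Fix $n$ and the strengths, and let $N$ be the number of distinct depth vectors. Suppose a deterministic polynomial-time algorithm computes $Z^+$ for every consistent $\Delta$ with these strengths, asking at most $q$ yes/no questions of some oracle. If $2^q<N$, then* P = NP.

*Proof.* Choose trees $p_1,\dots,p_N$ with distinct depth vectors $d^1,\dots,d^N$. We first show how, given formulas $\alpha_1,\dots,\alpha_N$, to find in polynomial time an index $e$ such that $\alpha_e$ is not the only satisfiable formula among them.

Take new atoms $x_i,y_i$ for $i\in[n]$, and define

$$\eta_e=\bigwedge_{i:\,p_e(i)\ne0}\Big((x_i\wedge y_i)\supset(x_{p_e(i)}\wedge\neg y_{p_e(i)})\Big),\qquad \gamma=\bigvee_{e=1}^N(\alpha_e\wedge\eta_e). \tag{7}$$

Let $\Delta$ consist of the rules $r_i=(\gamma\wedge x_i)\xrightarrow{\delta_i}y_i$.

Suppose $\alpha_e$ is the only satisfiable formula, and write $p=p_e$. Then $\gamma$ is equivalent to $\alpha_e\wedge\eta_e$. If $p(i)\ne0$, every world that verifies $r_i$ therefore falsifies $r_{p(i)}$.

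Conversely, take a model of $\alpha_e$. Make $x_i$ and $y_i$ true, make $x_{p(i)}$ true if $p(i)\ne0$, and make all other new atoms false. This world satisfies $\gamma$ and verifies $r_i$. It falsifies only $r_{p(i)}$, or no rule if $p(i)=0$.

Every nonempty $U\subseteq[n]$ has a member whose parent lies outside $U$, and that member is tolerated by $U$. So $\Delta$ is consistent. Moreover $s_i=t_{p(i)}$, where $t_0=0$. Hence $(t_1,\dots,t_n)=d^e$.

Now, with no assumption on the $\alpha_e$, run the algorithm on $\Delta$ with each of the $2^q$ possible strings of oracle answers. Abort any run that exceeds the time or query bound. This produces at most $2^q<N$ candidates for $(t_1,\dots,t_n)$. Choose $e$ such that $d^e$ is not among them. If $\alpha_e$ were the only satisfiable formula, the run with the true answers would have produced $d^e$. So $e$ has the required property, and deleting $\alpha_e$ does not change whether the list contains a satisfiable formula.

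To decide satisfiability of a formula $\alpha$, start with the list $(\alpha)$. For each atom of $\alpha$ in turn, replace every listed formula by its two restrictions on that atom. Then, while the list has at least $N$ members, apply the deletion step to the first $N$. The list always has fewer than $2N$ members, and it contains a satisfiable formula iff $\alpha$ is satisfiable. At the end its members have no atoms and can be evaluated. Since $N$ is a constant, this takes polynomial time. ∎

**Theorem 3.8** *Assume* P ≠ NP*, and fix $n\ge2$. Every deterministic polynomial-time algorithm that computes $Z^+$ for all consistent sets of $n$ rules asks at least $\lceil(n-1)\log_2(n+1)\rceil$ questions on some input, whatever yes/no oracle it uses. For sets in which all strengths equal a given value, the same holds with $\lceil\log_2F_n\rceil$.*

*Proof.* Take $w_i=2^i$. The binary expansion of $d_i$ lists $i$ and its ancestors other than $0$. So the numbers $d_0,\dots,d_n$ are distinct, and $p(i)$ is the unique $j$ with $d_j=d_i-w_i$. Distinct trees thus have distinct depth vectors. By Cayley's formula, $N=(n+1)^{n-1}$.

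For equal strengths, take any ordered partition $(D_0,D_1,\dots)$. Attach the members of $D_0$ to the root, and those of each later block to a member of the preceding block. Distinct partitions give distinct depth vectors, so $N\ge F_n$.

Finally, $q<\lceil\log_2N\rceil$ implies $2^q<N$. Apply Lemma 3.7. ∎

The assumption is necessary, since if P = NP no tests are needed. The theorem concerns bounds expressed in terms of $n$ alone, as in [12]. Its hard instances have antecedents of unrestricted length.

### 3.4 Relation to Bounded Query Computation

The greedy schedule reorganizes Procedure Z_rank of [12] in the manner of Dijkstra's algorithm [7]. Locating a positive item by halving a group is a standard device of group testing.

The closest later work is that of Eiter and Lukasiewicz [9], who classify ranking and entailment problems for conditional knowledge bases in terms of polynomial time with an NP oracle. The idea of asking the oracle about a whole ranking at once is already present in that analysis. Bisecting each priority with such questions gives $O(n\log\sum_iw_i)$ tests. That count has order $n\log n$ for polynomially bounded strengths, but is unbounded for fixed $n$. Theorems 3.3 and 3.6 remove the dependence on the strengths, and Theorem 3.8 shows that the latter is exact.

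Finding a lexicographically greatest certificate with NP questions is a technique familiar from Krentel [15]. The pruning of a list of restricted formulas in Lemma 3.7 comes from the study of membership-comparable sets [1, 4, 17]. What we add is the description of $Z^+$ by a greatest feasible parking function, and the construction in Eq. 7 that realizes equally many outputs.

## 4 Horn Rules: Computing $Z^+$ Without Retraction

As in [9], a rule is *Horn* if its antecedent is a possibly empty conjunction of atoms and its consequent is a conjunction of Horn clauses. We identify a world with its set of true atoms. A satisfiable Horn formula has a least model, which can be maintained in linear total time as clauses are added [8, 3].

The greedy schedule makes poor use of this fact, because it *removes* rules. We work in the opposite direction. Each rule keeps its own Horn formula, to which consequents of other rules are only ever added. The difficulty is that the order of these additions depends on priorities that are not yet known.

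### 4.1 Pending Rules and Leaders

For each $i$ we maintain a set $A_i$ of *admitted* indices, initially $\{i\}$, and a bound $a_i$, initially $\infty$. Put

$$\Gamma_i=\varphi_i\wedge\bigwedge_{j\in A_i}\psi_j. \tag{8}$$

While $\Gamma_i$ is satisfiable, let $M_i$ be its least model. An index $j$ is *pending at $i$* if $j\notin A_i$ and $M_i\models\varphi_j$. Since $M_i$ only grows, a pending index stays pending until it is admitted or $\Gamma_i$ becomes unsatisfiable. By construction,

$$M_i\text{ verifies }r_i\text{, and every rule it falsifies is pending at }i. \tag{9}$$

A pending index may be marked *deferred at $i$*. The mark is removed when it is admitted. To *finish $i$ with value $s$* is to record $s_i=s$ and $t_i=s+w_i$. Lemma 4.2 will show that the recorded values are the true ones.

The procedure runs in phases, each of which finishes one index. Within a phase it keeps a stack $G_1,\dots,G_h$ of disjoint groups of unfinished indices, with $G_h$ on top. Each group $G_g$ has a *leader* $\ell_g\in G_g$. The stack is discarded at the end of a phase, but the sets $A_i$, bounds $a_i$ and marks are kept.

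**Procedure Z_Horn**

**Input:** A set $\Delta$ of Horn rules. **Output:** $Z^+$, or the report "inconsistent."

While some index is unfinished, start a phase with a stack consisting of one group, whose only member and leader is an unfinished index. Until the phase ends, let $i=\ell_h$ and perform the first applicable step.

1. If $\Gamma_i$ is unsatisfiable: when $a_i=\infty$, halt and report "inconsistent." Otherwise finish $i$ with value $a_i$ and end the phase.
2. If nothing is pending at $i$: finish $i$ with value $0$ and end the phase.
3. If some $j$ is pending but not deferred at $i$, choose one such $j$.
   - (a) If $j$ is finished: admit it to $A_i$ when $t_j\ge a_i$, and otherwise defer it at $i$.
   - (b) If $j\in G_h$: admit it to $A_i$.
   - (c) If $j\in G_g$ with $g<h$: merge $G_g,\dots,G_h$ into one group. Its leader is one of $\ell_g,\dots,\ell_h$ with the least bound.
   - (d) Otherwise: push the group $\{j\}$, with leader $j$.
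4. Otherwise all indices pending at $i$ are deferred. Choose such a $j$ with greatest $t_j$, set $a_i=t_j$, and admit $j$ to $A_i$.

When all indices are finished, return $Z^+(r_i)=t_i-1$.

**End Procedure**

Every index $j$ deferred at $i$ is finished and has $t_j\le a_i$. This holds when it is deferred, and Step 4 preserves it by choosing the greatest $t_j$. In particular, $a_i$ never increases.

Lemmas 4.1–4.3 establish correctness, and Lemma 4.4 bounds the running time.

### 4.2 Correctness

In the next two lemmas $\Delta$ is consistent, and $s_i,t_i$ denote the true values from Definition 2.2. We maintain four invariants:

- **(H1)** $s_i\le a_i$ for every $i$.
- **(H2)** For every $i$ with $s_i<a_i$, all worlds optimal for $i$ satisfy $\Gamma_i$.
- **(H3)** $s_{\ell_g}\le s_j$ for every group $G_g$ and every $j\in G_g$.
- **(H4)** $s_{\ell_g}\ge\min(a_{\ell_g},s_{\ell_{g+1}})$ for every $g<h$.

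**Lemma 4.1** *Suppose (H1) and (H2) hold, and $j$ is pending at $i$. Then:*

*(a) $s_i\ge\min(a_i,s_j)$.*

*(b) If $t_j\ge a_i$ or $s_j\ge s_i$, admitting $j$ to $A_i$ preserves (H2).*

*Proof.* Both claims are immediate if $s_i=a_i$. Otherwise $s_i<a_i$. Let $\omega$ be any world optimal for $i$. By (H2) it satisfies $\Gamma_i$, so it contains $M_i$. Since $\varphi_j$ is a conjunction of atoms true in $M_i$, we have $\omega\models\varphi_j$. Lemma 2.3 gives $s_i=\kappa^+(\omega)\ge s_j$, proving (a).

Either hypothesis in (b) implies $t_j>s_i=\kappa^+(\omega)$. By Lemma 2.3, $\omega\models\psi_j$. ∎

**Lemma 4.2** *If $\Delta$ is consistent, Z_Horn preserves (H1)–(H4), records only correct values, and never reports "inconsistent."*

*Proof.* Initially $a_i=\infty$ and $\Gamma_i=\varphi_i\wedge\psi_i$, so (H1) and (H2) hold. (H3) and (H4) are trivial at the start of each phase. We check each step, assuming that the invariants hold and that all values recorded so far are correct.

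*Step 1.* A world optimal for $i$ exists and cannot satisfy $\Gamma_i$. By (H1) and (H2), $s_i=a_i$. In particular, $a_i$ is finite.

*Step 2.* By Eq. 9, $M_i$ verifies $r_i$ and falsifies nothing. So $s_i=0$.

*Steps 3(a) and 3(b).* Deferring an index affects no invariant. An admission in 3(a) has $t_j\ge a_i$. An admission in 3(b) has $s_j\ge s_i$, by (H3). Lemma 4.1(b) covers both.

*Step 3(c).* Lemma 4.1(a) and (H3) give

$$s_{\ell_h}\ge\min(a_{\ell_h},s_j)\ge\min(a_{\ell_h},s_{\ell_g}).$$

Arrange $\ell_g,\dots,\ell_h$ in a cycle, with $\ell_g$ following $\ell_h$. By this inequality and (H4), every $k$ on the cycle satisfies

$$s_k\ge\min(a_k,s_{k'}),\qquad\text{where }k'\text{ follows }k. \tag{10}$$

Let $\ell$ be the new leader. By its choice and (H1), $a_k\ge a_\ell\ge s_\ell$ for every $k$ on the cycle. Eq. 10 therefore shows that $s_{k'}\ge s_\ell$ implies $s_k\ge s_\ell$. Going backwards around the cycle from $\ell$, we obtain $s_k\ge s_\ell$ for all the old leaders. With (H3) for the old groups, this gives (H3) for the merged group.

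If $g>1$, then $s_{\ell_g}\ge s_\ell$ shows that (H4) still holds between $\ell_{g-1}$ and the new leader.

*Step 3(d).* (H3) is trivial for the new group. The new instance of (H4) is Lemma 4.1(a).

*Step 4.* By Eq. 9 and the choice of $j$, we have $s_i\le\kappa^+(M_i)\le t_j$. So lowering $a_i$ to $t_j$ preserves (H1). Lowering a bound cannot invalidate (H2), (H3) or (H4). We now have $t_j\ge a_i$, and Lemma 4.1(b) justifies the admission. ∎

**Lemma 4.3** *If Z_Horn finishes every index, then $\Delta$ is consistent.*

*Proof.* For each $i$ we exhibit a world that verifies $r_i$ and falsifies only rules finished before $i$. If $i$ is finished in Step 2, take $M_i$ at that moment. If it is finished in Step 1, then $a_i<\infty$, so Step 4 was performed for $i$ earlier. Take $M_i$ just before such a step, when all indices pending at $i$ were finished. In both cases Eq. 9 gives the required property.

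In any nonempty $U\subseteq[n]$, the member finished first is therefore tolerated by $U$. ∎

### 4.3 Complexity Analysis

We use a random access machine and assume that the atoms are numbered within $1,\dots,L$. Additions and comparisons of strengths and ranks have unit cost. The procedure makes $O(n)$ such additions and $O(n^2)$ such comparisons, and all finite ranks are at most $\sum_iw_i$.

**Lemma 4.4** *On every set of Horn rules, consistent or not, Z_Horn can be implemented to halt in $O(nL)$ time.*

*Proof.* We account separately for four kinds of work.

*Least models.* For each $i$, keep a counter for every antecedent $\varphi_j$ and for every clause of every consequent. It records how many atoms of that antecedent, or negated atoms of that clause, are still outside $M_i$. When an atom enters $M_i$, update the counters through its list of occurrences.

A clause fires once its counter is zero and its rule has been admitted. Firing adds its positive atom to $M_i$, or shows $\Gamma_i$ unsatisfiable if it has none. When the counter of $\varphi_j$ is first zero, for $j\ne i$, put $j$ in a queue for $i$. It leaves the queue when admitted or deferred. Step 3 looks at the front of this queue, and a count of the deferred indices distinguishes Step 2 from Step 4.

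Each atom enters $M_i$ at most once, each rule is admitted at most once, and each clause fires at most once. This costs $O(L)$ for each $i$ over all phases together.

*Admissions and deferrals.* Each $j$ is deferred at most once and admitted at most once at each $i$. So Steps 3(a), 3(b) and 4 are performed at most $2n^2$ times in total.

*The stack.* Store the indices of the current phase in an array, in the order of pushing, and record the position of each. The groups are consecutive segments of this array. Keep their starting positions and leaders on a stack. Membership in $G_h$ is then decided by one comparison of positions.

A merge pops groups until it reaches the one containing $j$. Its cost is proportional to the decrease in the number of groups. A phase creates at most $n$ groups, so pushing, merging and clearing cost $O(n)$ per phase. There are at most $n$ phases.

*The choice in Step 4.* Keep one linked list of the finished indices, in nonincreasing order of recorded $t_j$, headed by a sentinel of value $\infty$. Each of the at most $n$ insertions costs $O(n)$.

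For each $i$, keep a cursor into this list, initially at the sentinel. We maintain that the value at the cursor is $a_i$ and that all indices deferred at $i$ lie after it. A newly deferred $j$ has $t_j<a_i$, so it does lie after the cursor. Step 4 advances the cursor to the first deferred index. That index has the greatest $t_j$, and the other deferred indices remain after it. Insertions preserve the relative order of existing entries. The cursor never moves back, so it advances at most $n$ times in total.

The overall cost is $O(nL+n^2)=O(nL)$. ∎

**Theorem 4.5** *Given $n$ Horn rules of total length $L$, Z_Horn decides whether they are consistent and, if so, computes $Z^+$. It uses $O(nL)$ time and space, with arithmetic on strengths and ranks at unit cost.*

*Proof.* The procedure halts within the stated bounds by Lemma 4.4. On consistent input it returns $Z^+$, by Lemma 4.2. On inconsistent input it cannot finish every index, by Lemma 4.3, so it reports "inconsistent." ∎

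Since $n\le L$, the time is at most quadratic in the length of the rules. The next theorem shows what a smaller exponent would entail.

**Theorem 4.6** *Let $0<\epsilon<1$. Suppose $Z^+$ can be computed in time $O(L^{2-\epsilon})$ for consistent Horn rules, even only when all strengths are $0$. Then satisfiability of Boolean circuits with $v$ inputs and size $m\ge v$ can be decided in time $O(2^{(1-\epsilon/2)v}m^2)$.*

*Proof.* Let $C$ be such a circuit, with gates of fan-in at most two. Split its inputs into $x$, of length $\lfloor v/2\rfloor$, and $y$. Build the circuit $D(x)=\bigvee_yC(x,y)$, which has size $O(2^{v/2}m)$.

For each wire $e$ of $D$, introduce atoms $e^0$ and $e^1$. For each row of the truth table of each gate, write a definite clause that derives the atom for the output value from the atoms for the input values. Constants give unit clauses. Take new atoms $g$ and $z$, and let $o$ be the output wire. Let $H$ be the conjunction of the gate clauses with $\neg g\vee\neg o^1$. Form the rules

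$$r_0=\top\xrightarrow{0}H,\qquad r_\xi=\Big(g\wedge\bigwedge_kx_k^{\xi_k}\Big)\xrightarrow{0}z\quad\text{for }\xi\in\{0,1\}^{\lfloor v/2\rfloor}.$$

They are Horn, have total length $L=O(2^{v/2}m)$, and can be constructed in $O(L)$ time.

The least model of the gate clauses makes $g$ false, so it verifies $r_0$ and falsifies no rule. The world with all atoms true verifies every $r_\xi$. The rules are therefore consistent, and $Z^+(r_0)=0$.

We have $Z^+(r_\xi)=0$ iff some world verifies $r_\xi$ and falsifies no rule. Since $z$ can be made true, this holds iff $H$ is satisfiable together with the antecedent of $r_\xi$. Forward chaining from that antecedent derives exactly the wire values of $D$ on input $\xi$. So the condition is equivalent to $D(\xi)=0$.

Hence $C$ is satisfiable iff some rule has nonzero priority. The assumed algorithm decides this in time $O((2^{v/2}m)^{2-\epsilon})$, which is within the stated bound. ∎

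We know of no such algorithm for unrestricted circuits. Theorem 4.6 is evidence that the exponent 2 is best possible, but it is not an unconditional lower bound.

### 4.4 Relation to Earlier Horn Algorithms

Polynomial-time ranking of Horn rules goes back to [12, 16, 18], and Eiter and Lukasiewicz [9] extend tractability to q-Horn rules. These methods test the remaining rules afresh as other rules are removed. Recent work on rational closure for Horn description logics also proceeds by repeated rounds of tests [5], while another line hands the ranking to an answer set solver [6]. Theorem 4.5 improves the $O(n^2L)$ cost of repeated testing by a factor of $n$, even for equal strengths and for consistency alone.

The counters in Lemma 4.4 are those of Dowling and Gallier [8], used incrementally as in [3]. The stack of groups is borrowed from path-based algorithms for strongly connected components [10]. Allamigeon [2] interleaves a similar contraction with Horn-style propagation to find the terminal components of a directed hypergraph. In our setting the members of a group need not have equal priorities, and they cannot be contracted into one rule. The new ingredient is the consequence of Eq. 10: on a cycle of leaders, the one with the least *known* bound also has the least *unknown* value $s_i$. The splitting of inputs in Theorem 4.6 follows Williams [19].

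## 5 Conclusions

For consistent sets of arbitrary propositional rules, the $O(n^2\log n)$ tests of Goldszmidt and Pearl can be replaced by $\lceil(n-1)\log_2(n+1)\rceil$. Unless P = NP, this is the exact worst-case number for deterministic polynomial-time algorithms using yes/no tests. Tests of linear length over the original atoms come within $O(n)$ of it. For Horn rules, consistency and all priorities can be obtained in $O(nL)$ time under unit-cost arithmetic.

Two questions remain. Procedure Z_Horn keeps $n$ propagations alive at once, and we do not know whether its running time can be achieved in linear space. Its proof also uses the fact that antecedents are conjunctions of atoms, and we leave open whether the same running time is possible for q-Horn rules.
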